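\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Nc}{\mathcal{N}}

\title{Top trading cycles with identical houses:\\ a characterization for one replicated type, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider housing markets in which agents rank house types strictly and regard houses of the same type as identical. Klaus (2026) shows by example that \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{group strategy-proofness} need not characterize top trading cycles (TTC) with fixed tie-breaking. We ask how the implications of these properties depend on the number of houses of each type. If at most one type has several houses, we show that they characterize, up to welfare equivalence, TTC with \emph{persistent} tie-breaking: tie-breaking may depend on earlier trades, but a priority is never withdrawn. If two or more types have several houses, this characterization fails in every population with at least five agents. We also determine all populations in which the three properties characterize fixed tie-breaking up to welfare equivalence. They are those in which no five agents own houses of types $aaabb$, $aaabc$, or $aabbc$, up to relabeling.
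\end{abstract}

\section{Introduction}

In the housing markets of Shapley and Scarf (1974) with strict preferences, \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{strategy-proofness} characterize Gale's top trading cycles (TTC) rule (Ma, 1994). For weak preferences, Ehlers (2014) characterizes TTC rules with fixed tie-breaking up to welfare equivalence. Between these two domains lies that of objective indifferences, in which agents are indifferent only between houses of the same type. There, TTC rules with fixed tie-breaking are \textsl{Pareto efficient} and \textsl{group strategy-proof} (Sandholtz and Tai, 2026).

Klaus (2026) shows that other \textsl{individually rational} rules have these two properties as well. Her counterexample has three houses of one type and two of another, and it also satisfies \textsl{non-bossiness} and \textsl{consistency}. Her computer search finds no fixed-population counterexample for any other population with two types and at most five agents. This suggests a question: \emph{how does the type composition of a population determine what the three properties characterize?}

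Call a type \emph{replicated} if it has at least two houses. Our main result (Theorem~\ref{thm:one}) describes all rules with the three properties when at most one type is replicated, as in a residence with many standard rooms and any number of distinctive ones. Up to welfare equivalence, they are the TTC rules with \emph{persistent tie-breaking}. Under such a rule, each agent has a designated owner of each type, to whom he points when he wants that type. A designation lasts until one of the two agents leaves, and the next one may depend on the trades made so far.

With two or more replicated types, this characterization fails in every population with at least five agents, even if \textsl{non-bossiness} and \textsl{consistency} are added (Theorem~\ref{thm:two}). We then determine all compositions for which tie-breaking must be fixed (Theorem~\ref{thm:fixed}). In particular, a single pair of identical houses never produces a counterexample, however large the market. Moreover, Klaus's minimum of five agents holds for any number of types. Finally, we obtain the corresponding classifications for the properties of Ma and of Ehlers (Proposition~\ref{prop:other}). Table~\ref{tab} collects the results, none of which uses a computer search.

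\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Properties & Tie-breaking & Compositions\\
\hline
\multicolumn{3}{l}{\emph{Fixed population}}\\
IR, PE, GSP & persistent & at most one replicated type, or $(2,2)$\\
IR, PE, GSP & fixed & $(n)$, $(1^n)$, $(2,1^{n-2})$, $(n-1,1)$, $(2,2)$\\
IR, PE, SP & fixed & $(n)$, $(1^n)$, $(2,1)$, $(2,2)$\\
\multicolumn{3}{l}{\emph{All coalitions}}\\
IR, PE, GSP, NB, CON & fixed & $(n)$, $(1^n)$, $(2,1^{n-2})$\\
IR, weak PE, SP, NB, CON & fixed & $(n)$, $(1^n)$\\
\hline
\end{tabular}
\caption{The compositions of $n$ agents for which the properties, defined in Section~\ref{sec:model}, characterize a class of TTC rules up to welfare equivalence. Each list is exact. A composition gives the number of houses of each type, and $1^k$ stands for $k$ ones.}\label{tab}
\end{table}

Persistence is not a new idea. It underlies the hierarchical exchange rules of P\'apai (2000) and the ownership structures of Pycia and \"Unver (2017), and Pycia and \"Unver (2011) construct such rules for objects with copies. Jaramillo and Manjunath (2012) and Saban and Sethuraman (2013) use persistent pointing under weak preferences. The new part of Theorem~\ref{thm:one} is that there are no other rules. This does not follow from the descriptions of all \textsl{Pareto efficient} and \textsl{group strategy-proof} rules by Pycia and \"Unver (2017) and Bade (2020), which assume strict preferences over houses. Those descriptions also involve brokers, who control a house but cannot simply take it. No brokers arise in Theorem~\ref{thm:one}. The key step (Lemma~\ref{lem:claim}) shows that whenever the owner of a distinctive house ranks the replicated type first, one predetermined owner of that type can claim the house outright.

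Section~\ref{sec:model} presents the model. Section~\ref{sec:one} proves the characterization, and Section~\ref{sec:limits} gives the counterexamples and the classification. Section~\ref{sec:robust} treats other properties and concludes. The Appendix proves two standard lemmas.

\section{Model}\label{sec:model}

We use the model of Klaus (2026). The \emph{population} $\Nc$ has $n$ agents. Agent $i$ owns one house $h(i)$, of type $\tau_i$. The \emph{composition} of $\Nc$ lists the numbers of houses of the types present, in non-increasing order. A \emph{problem} $(N,R)$ consists of a non-empty \emph{coalition} $N\subseteq\Nc$ and, for each $i\in N$, a linear order $R_i$ on the types present in $N$, with strict part $P_i$. We write $R|_M$ for the restriction of $R$ to the agents in $M$ and the types they own.

A \emph{matching} for $N$ is a bijection from $N$ to the houses owned by $N$. It decomposes into \emph{trading cycles}, in which each agent receives the house of the next. Its \emph{type allocation} lists the type that each agent receives. An agent \emph{trades} if he receives a type other than his own.

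A \emph{rule} $f$ selects a matching at each problem. Its \emph{welfare rule} maps each profile $R$ for $\Nc$ to the type allocation of $f(\Nc,R)$. Two rules are \emph{welfare equivalent} if they select the same type allocation at every problem. They are welfare equivalent for the fixed population $\Nc$ if they have the same welfare rule.

An agent is \emph{inactive} if he ranks his own type first, and \emph{active} otherwise. For agent $i$, the report $[x]$ ranks $x$ first and, if $x\neq\tau_i$, ranks $\tau_i$ second. For distinct $x,y,\tau_i$, the report $[x,y]$ begins with $x,y,\tau_i$. In both reports, the other types follow in a fixed order. To \emph{make $i$ inactive} is to replace his report by $[\tau_i]$.

\subsection*{Properties}

\begin{definition}[Properties of rules]
A rule satisfies
\begin{itemize}
\item \textsl{individual rationality} (IR) if no agent ever receives a type that he ranks below his own;
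\item \textsl{Pareto efficiency} (PE) if no matching is ever weakly better for all agents and strictly better for some than the selected one, and \textsl{weak Pareto efficiency} if none is ever strictly better for all;
\item \textsl{group strategy-proofness} (GSP) if no group can ever change its reports so that all its members weakly gain and one strictly gains, and \textsl{strategy-proofness} (SP) if this holds for single agents;
\item \textsl{non-bossiness} (NB) if a change in one agent's report that leaves his house unchanged leaves the matching unchanged;
\item \textsl{consistency} (CON) if, whenever a non-empty group $G\subsetneq N$ receives exactly its own houses at $(N,R)$, each agent in $N\setminus G$ receives the same house at $(N\setminus G,R|_{N\setminus G})$ as at $(N,R)$.
\end{itemize}
\end{definition}

IR, PE, SP, and GSP depend only on types and thus apply to welfare rules. A welfare rule is \emph{admissible} if it satisfies IR, PE, and GSP.

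A profile $R'$ is a \emph{monotonic transformation} of $R$ at a type allocation $t$ if $x\,P'_i\,t_i$ implies $x\,P_i\,t_i$ for all $i$ and $x$. A welfare rule $W$ is \emph{monotonic} if $W(R')=W(R)$ whenever $R'$ is a monotonic transformation of $R$ at $W(R)$. A rule is \emph{invariant} if, in each coalition, such transformations leave even the matching unchanged. For strict preferences, the equivalence below is due to Takamiya (2001).

\begin{lemma}[Monotonicity]\label{lem:mon}
A welfare rule satisfies GSP if and only if it is monotonic. An invariant rule satisfies GSP and NB.
\end{lemma}

We repeatedly use two consequences for an admissible $W$. First, by SP, an agent receives his best type among those that he \emph{can obtain} by some report, given the reports of the others. Second, since any report at which an agent receives $x$ can be transformed monotonically into any report that ranks $x$ first, we have:
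\begin{itemize}
\item[(M)] A change in one agent's report that leaves his type unchanged leaves $W(R)$ unchanged. This is the case if the new report ranks his current type first. In particular, an agent who does not trade can be made inactive without changing the outcome.
\end{itemize}

\subsection*{TTC rules with persistent tie-breaking}

A \emph{state} $\sigma$ is a matching for a possibly empty set of \emph{departed} agents. The other agents, and the types they own, \emph{remain}. A \emph{pointing structure} $\pi$ specifies, for each state $\sigma$, remaining agent $j$, and remaining type $x$, a remaining owner $\pi_\sigma(j,x)$ of type $x$.

A \emph{run} at a profile $R$ starts from the empty state. At state $\sigma$, each remaining agent $j$ points to $\pi_\sigma(j,x)$, where $x$ is his best remaining type. One cycle is chosen, and each of its members departs with the house of the agent to whom he points. This is repeated until nobody remains.

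\begin{definition}[Persistence]
A pointing structure $\pi$ is \emph{persistent} if $\pi_{\sigma'}(j,x)=\pi_\sigma(j,x)$ whenever $\sigma'$ immediately follows $\sigma$ in some run and both $j$ and $\pi_\sigma(j,x)$ remain at $\sigma'$.
\end{definition}

\begin{lemma}[Properties of persistent tie-breaking]\label{lem:ttc}
If $\pi$ is persistent, all runs at $R$ give the same matching $\varphi^\pi(R)$. This matching is unchanged by monotonic transformations of $R$ at its type allocation, and the welfare rule of $\varphi^\pi$ is admissible.
\end{lemma}

We call $\varphi^\pi$ a \emph{TTC rule with persistent tie-breaking}. A \emph{tie-breaking structure} $\succ$ gives each agent $j$ a linear order $\succ_j$ on $\Nc$. Letting $\pi_\sigma(j,x)$ be the $\succ_j$-highest remaining owner of $x$ defines a persistent structure in every coalition. The result is the \emph{TTC rule with fixed tie-breaking} $\varphi^\succ$. It is invariant by Lemma~\ref{lem:ttc}, and it satisfies CON (Ehlers, 2014, Theorem~2; Klaus, 2026, Lemma~1). We call $\succ$ \emph{self-first} if each agent is first in his own order. This is not required in general.

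The next lemma isolates an argument that Klaus (2026) uses for fixed tie-breaking.

\begin{lemma}[A guarantee]\label{lem:guarantee}
Let $\pi$ be persistent, let $x\neq\tau_j$, and let $i=\pi_\emptyset(j,x)$. If $j$ ranks $x$ first and $i$ ranks $\tau_j$ first, then $i$ receives type $\tau_j$ under $\varphi^\pi$.
\end{lemma}

\begin{proof}
Agent $j$ points to $i$ as long as both remain, so he cannot depart before $i$. Hence, type $\tau_j$ remains until $i$ departs.
\end{proof}

\section{A characterization with one replicated type}\label{sec:one}

\begin{theorem}[One replicated type]\label{thm:one}
Suppose that at most one type is replicated. A welfare rule satisfies \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{group strategy-proofness} if and only if it is the welfare rule of $\varphi^\pi$ for some persistent $\pi$. Moreover, $\pi$ can be chosen so that $\pi_\sigma(j,\tau_j)=j$ for each state $\sigma$ and remaining agent $j$.
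\end{theorem}

Throughout this section, fix a type $a$ such that no other type is replicated. Let $A$ be the set of its owners, which we allow to be empty. The other agents are \emph{sole owners}. We denote the type of a sole owner $p$ by $p$ as well.

\begin{lemma}[Claims]\label{lem:claim}
Let $W$ be admissible, let $A\neq\emptyset$, and let $p$ be a sole owner. There is a unique agent $o_W(p)\in A$ who receives $p$ at every profile at which he ranks $p$ first and $p$ ranks $a$ first.
\end{lemma}

\begin{proof}
Let $Q$ be the profile at which all agents in $A$ report $[p]$, agent $p$ reports $[a]$, and every other agent $j$ reports $[\tau_j]$. By IR and PE, exactly one agent $i\in A$ receives $p$ at $Q$. Only he can have the stated property.

Call a profile \emph{bad} if $i$ ranks $p$ first, $p$ ranks $a$ first, and $i$ does not receive $p$. Suppose, by contradiction, that there is a bad profile, and choose one, $R$, with the fewest active agents.

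We first simplify $R$. Replace $R_i$ by $[p]$. The profile remains bad by SP, and $i$ receives $a$ by IR. Agent $p$ also receives $a$. Otherwise, he could not obtain $a$, and after reporting $[a]$ he would keep his house; he and $i$ would then both gain by exchanging, contrary to PE. Let $t$ be the outcome. By (M), we may now let every $j\neq i$ report $[t_j]$. These changes make nobody active who was inactive, so we may assume that $R$ has this form. Let $K$ be its set of active agents. By (M) and minimality,
\begin{equation}\tag{$*$}
\text{at each bad profile with active set $K$, all agents in $K\setminus\{i,p\}$ trade.}
\end{equation}
Let $w\in K\setminus\{i,p\}$ be the agent with $t_w=p$.

\smallskip\noindent\emph{Step 1: $K$ contains no sole owner other than $p$ and possibly $w$.}
Suppose that $c$ is such a sole owner. Then $t_c\notin\{p,c\}$. Let $e$ be the agent with $t_e=c$, so that $e\in K\setminus\{i,p,c\}$. We vary the reports of $i$ and $c$, keeping all others as in $R$.
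\begin{enumerate}
\item Let $i$ report $[p]$ and $c$ report $[p,t_c]$. If $c$ received $p$, the profile would be bad and $w$ would not trade, contrary to $(*)$. Hence, $c$ receives $t_c$, and the outcome is $t$ by (M).
\item Let $i$ switch to $[p,c]$. He cannot obtain $p$, so the profile is bad. By $(*)$, agent $w$ receives $p$, and therefore $p$ receives $a$. By $(*)$ again, $c$ receives $t_c$ and every other $j\in K\setminus\{i,p\}$ receives $t_j$. The agents outside $K$ receive their own types. This leaves $a$ for $i$, so the outcome is $t$.
\item Let $i$ switch to $[c]$. By monotonicity, the outcome is still $t$. Hence, $c$ cannot obtain $p$ at this profile.
\item Let $c$ switch to $[p]$. He then keeps his house, so neither $i$ nor $e$ trades.
\end{enumerate}
Starting from the last profile, make $e$ inactive. By (M), agent $i$, who reports $[c]$, still does not trade. Thus, he cannot obtain $c$. He can obtain $p$, since otherwise the report $[p]$ would give a bad profile with fewer active agents. Therefore, if he reports $[c,p]$, he receives $p$. Agent $c$, who reports $[p]$, then keeps his house. Now $i$ and $c$ both gain by exchanging their allotments, contrary to PE.

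\smallskip\noindent\emph{Step 2: $w\in A$.}
Suppose that $w$ is a sole owner, and let $k$ be the agent with $t_k=w$. By Step~1, $k\in A$. Each agent in $A$ who trades receives the house of an active sole owner, so $K=\{i,k,w,p\}$. These agents report $[p]$, $[w]$, $[p]$, and $[a]$, respectively.

Let $k$ switch to $[p,w]$. If he received $p$, the profile would be bad and $w$ would not trade, contrary to $(*)$. Hence, the outcome is $t$. It remains $t$ when we make $i$ inactive. At the resulting profile, $k$ therefore cannot obtain $p$.

Now let $k$ switch to $[p]$, so that he receives $a$. By IR, nobody other than $w$ can receive the house of $w$. Thus, $w$ keeps it, and $p$ keeps his house as well. Then $k$ and $p$ both gain by exchanging, contrary to PE.

\smallskip\noindent\emph{Step 3: Conclusion.}
By Steps~1 and~2, $p$ is the only active sole owner. Hence, $w$ is the only agent in $A$ who trades, and $K=\{i,w,p\}$. But then $R$ arises from $Q$ by making inactive some agents who do not trade at $Q$. By (M), $i$ receives $p$ at $R$, a contradiction.
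\end{proof}

For an admissible $W$, define
\[
\pi^W(j,x)=\begin{cases}
j&\text{if }x=\tau_j,\\
\text{the owner of }x&\text{if }x\notin\{\tau_j,a\},\\
o_W(j)&\text{if }x=a\neq\tau_j.
\end{cases}
\]
The rest of the proof follows the pattern of P\'apai (2000) and Pycia and \"Unver (2017): first-round cycles are executed, and the argument is repeated for the agents who remain.

\begin{lemma}[First-round cycles]\label{lem:cycle}
Let $W$ be admissible. At a profile $R$, let each agent $j$ point to $\pi^W(j,x_j)$, where $x_j$ is his best type. Then $W_j(R)=x_j$ for each agent $j$ on a cycle.
\end{lemma}

\begin{proof}
For a cycle of length one, use IR. Let $C$ be a longer cycle, so that its members in $A$ point to sole owners. Fix the reports outside $C$. By (M), it suffices to find some reports for the members of $C$ at which each $j\in C$ receives $x_j$.

Let each sole owner $j\in C$ report $[x_j]$. If another agent receives his house, then he receives $x_j$ by IR. Let $m=|C\cap A|$.

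\smallskip\noindent\emph{Case $m=0$.} Either all members of $C$ trade or none does, and PE excludes the latter.

\smallskip\noindent\emph{Case $m=1$.} Write $C$ as $i\to j_1\to\dots\to j_r\to i$, where $i=o_W(j_r)$. It suffices that $i$ receives $j_1$. If $r=1$, this is Lemma~\ref{lem:claim}. Otherwise, let $i$ report $[j_1,j_r]$. By Lemma~\ref{lem:claim}, he can obtain $j_r$, so he receives $j_1$ or $j_r$. If he receives $j_r$, then $j_{r-1}$ keeps his house, and hence so do $j_{r-2},\dots,j_1$. Giving each of $i,j_1,\dots,j_{r-1}$ the house of his successor is then a Pareto improvement. Thus, $i$ receives $j_1$.

\smallskip\noindent\emph{Case $m\geq2$.} Let $i_1,\dots,i_m$ be the members of $C\cap A$ in cyclic order, with indices modulo $m$, and let $b_s$ be the successor of $i_s$. Let $i_s$ report $[b_s,b_{s-1}]$. If he instead ranked $b_{s-1}$ first, he would form a cycle with the sole owners between $i_{s-1}$ and $i_s$. By the case $m=1$, he can thus obtain $b_{s-1}$, so he receives $b_s$ or $b_{s-1}$. If some $i_s$ receives $b_{s-1}$, then $i_{s-1}$ receives $b_{s-2}$, and so on around the cycle, contrary to PE. Hence, each $i_s$ receives $b_s$, and all sole owners in $C$ trade.
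\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:ttc} gives the ``if'' part. Conversely, let $W$ be admissible.

\smallskip\noindent\emph{Residual rules.}
A profile \emph{supports} a state $\sigma$ if each departed agent ranks first the type that $\sigma$ gives him. A state $\sigma$ is \emph{secure} if, at each profile that supports it, $W$ gives each departed agent this type. The empty state is secure.

Let $\sigma$ be secure, with a non-empty set $N$ of remaining agents. Given a profile for $N$, append the types absent from $N$ at the bottom of each ranking, in a fixed order. Let each departed agent report $[x]$, where $x$ is the type that he receives at $\sigma$. Applying $W$ defines a welfare rule $W^\sigma$ for the population $N$. It is well defined because $\sigma$ is secure, and it inherits IR, PE, and GSP from $W$. Thus, Lemmas~\ref{lem:claim} and~\ref{lem:cycle} apply to it. Moreover,
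\begin{equation}\label{eq:res}
W_j(R)=W^\sigma_j(R|_N)\quad\text{for each $j\in N$ and each $R$ that supports $\sigma$.}
\end{equation}
Indeed, $W(R)$ gives the agents in $N$ only remaining types. Hence, the profile used to define $W^\sigma(R|_N)$ is a monotonic transformation of $R$ at $W(R)$.

Set $\pi_\sigma=\pi^{W^\sigma}$ at each such state. At the other states, choose $\pi_\sigma$ arbitrarily, subject to $\pi_\sigma(j,\tau_j)=j$.

\smallskip\noindent\emph{Every state in a run is secure.}
Suppose that $\sigma$ is secure and that $\sigma'$ arises from it by executing a cycle $C$. Let $R$ be any profile that supports $\sigma'$. Then $R$ supports $\sigma$, and $C$ is a cycle of $\pi^{W^\sigma}$ at $R|_N$. By Lemma~\ref{lem:cycle} and \eqref{eq:res}, the members of $C$ receive the types that $\sigma'$ gives them. Thus, $\sigma'$ is secure.

\smallskip\noindent\emph{Persistence.}
Let $\sigma'$ immediately follow $\sigma$ in a run. We only need to consider $i=\pi_\sigma(p,a)$ for a sole owner $p$, where $i$ and $p$ remain at $\sigma'$. Take a profile that supports $\sigma'$, at which $p$ ranks $a$ first and all agents in $A$ who remain at $\sigma'$ rank $p$ first. By \eqref{eq:res} and Lemma~\ref{lem:claim}, applied at $\sigma$, agent $i$ receives $p$. By the same results at $\sigma'$, agent $\pi_{\sigma'}(p,a)$ receives $p$. Hence, $\pi_{\sigma'}(p,a)=i$.

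\smallskip\noindent\emph{$W$ is the welfare rule of $\varphi^\pi$.}
Fix a run at a profile $R$, and let $t$ be its type allocation. Suppose inductively that $W_j(R)=t_j$ for all agents who have departed at a state $\sigma$ of the run, and let $N\neq\emptyset$ remain. By (M), letting each departed agent $j$ report $[t_j]$ does not change $W(R)$. The new profile supports $\sigma$, so \eqref{eq:res} gives $W_j(R)=W^\sigma_j(R|_N)$ for $j\in N$. By Lemma~\ref{lem:cycle}, $W_j(R)=t_j$ for the members of the next cycle. Thus, $W(R)=t$.
\end{proof}

\section{Counterexamples and a classification of compositions}\label{sec:limits}

Both counterexamples in this section use a rule that changes its tie-breaking when a particular agent trades. To preserve \textsl{consistency}, we merge two trading cycles. The use of a long cycle to limit what \textsl{consistency} requires is due to Ehlers (2014) and Klaus (2026).

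Let $u$ and $v$ be distinct owners of the same type. Let $\succ^0$ and $\succ^1$ be self-first structures such that, for each agent $j\neq v$,
\begin{equation}\label{eq:switch}
u\succ^0_j v,\qquad u\succ^1_j v,\qquad\text{and $\succ^0_j$ and $\succ^1_j$ agree on $\Nc\setminus\{v\}$.}
\end{equation}
Write $\varphi^0$ and $\varphi^1$ for the associated TTC rules. A problem $(N,R)$ is \emph{switched} if $u,v\in N$ and $u$ trades at $\varphi^0(N,R)$. At a switched problem, let $\psi(N,R)$ be the matching $\varphi^1(N,R)$ with the houses $h(u)$ and $h(v)$ interchanged. At every other problem, let $\psi(N,R)=\varphi^0(N,R)$.

\begin{lemma}[Switching]\label{lem:switch}
The rule $\psi$ satisfies IR, PE, GSP, NB, and CON.
\end{lemma}

\begin{proof}
At each problem, $\psi$ has the type allocation of $\varphi^0$ or of $\varphi^1$. This gives IR and PE.

Suppose that $u,v\in N$. By \eqref{eq:switch}, as long as $u$ remains, no agent other than $v$ points to $v$, and the agents other than $v$ point in the same way under both structures. Following the pointers from $u$ therefore leads to a cycle that avoids $v$ and is common to both structures. Execute such cycles until $u$ departs. This shows that
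\begin{equation}\label{eq:leader}
\begin{gathered}
\text{the trading cycle of $u$ is the same under $\varphi^0$ and $\varphi^1$,}\\
\text{does not contain $v$, and does not depend on $R_v$.}
\end{gathered}
\end{equation}
In particular, either rule can be used to decide whether a problem is switched.

\smallskip\noindent\emph{Group strategy-proofness and non-bossiness.}
A monotonic transformation at the selected type allocation leaves the matching of the TTC rule in use unchanged. Hence, it does not affect whether the problem is switched. Thus, $\psi$ is invariant, and Lemma~\ref{lem:mon} applies.

\smallskip\noindent\emph{Consistency.}
Let $G$ receive exactly its own houses at $\psi(N,R)$. If $(N,R)$ is not switched, then CON of $\varphi^0$ implies that the reduced problem is not switched and that the remaining allotments are unchanged.

Suppose that $(N,R)$ is switched. By \eqref{eq:leader}, the interchange merges the cycles of $u$ and $v$. Hence, $G$ contains both agents or neither, and $G$ receives exactly its own houses at $\varphi^1(N,R)$ too. If $G$ contains neither, then CON of $\varphi^1$ implies that the reduced problem is switched, and the same interchange is made in it. If $G$ contains both, then the interchange affects only members of $G$, and $\psi=\varphi^0=\varphi^1$ at the reduced problem by \eqref{eq:switch}. In both cases, CON of $\varphi^1$ gives the claim.
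\end{proof}

\begin{theorem}[Two replicated types]\label{thm:two}
Suppose that at least two types are replicated and $n\geq5$. Then some rule satisfies IR, PE, GSP, NB, and CON, but its welfare rule is not that of any TTC rule with persistent tie-breaking.
\end{theorem}

\begin{proof}
Let $a$ and $b$ be replicated types, with $a$ having at least as many houses as $b$. At least three agents do not own type $b$. If $b$ has two houses, this holds because $n\geq5$; otherwise, it holds because $a$ has at least three. Choose distinct agents $u,v,i,k,j$ such that $u,v$ own $b$, agents $i,k$ own $a$, and $j$ does not own $b$.

Choose self-first structures that satisfy \eqref{eq:switch} and differ only in the order of $v$, as follows. Agent $j$ is second in the order of $u$. The second agent in the order of $v$ is $i$ under $\succ^0$ and $k$ under $\succ^1$. By Lemma~\ref{lem:switch}, $\psi$ has the five properties. Suppose that it has the same welfare rule as $\varphi^\pi$, where $\pi$ is persistent.

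First, let $v$ report $[a]$, let all owners of $a$ report $[b]$, and let all other agents be inactive. This problem is not switched. After the inactive agents depart, $v$ and $i$ exchange, so $i$ is the only owner of $a$ who receives $b$. By Lemma~\ref{lem:guarantee}, $\pi_\emptyset(v,a)=i$.

Second, let $u$ report $[\tau_j]$, let $v$ report $[a]$, let $i,k,j$ report $[b]$, and let all other agents be inactive. After the inactive agents depart, $u$ and $j$ exchange. The problem is therefore switched, so $v$ and $k$ exchange, and $i$ receives $a$. This contradicts Lemma~\ref{lem:guarantee}.
\end{proof}

The only composition not covered by Theorems~\ref{thm:one} and~\ref{thm:two} is $(2,2)$. The next result covers it.

\begin{theorem}[Fixed tie-breaking]\label{thm:fixed}
The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The composition of $\Nc$ is $(n)$, $(1^n)$, $(2,1^{n-2})$, $(n-1,1)$, or $(2,2)$.
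\item[\textup{(b)}] No five agents form a coalition with composition $(3,2)$, $(3,1,1)$, or $(2,2,1)$.
\item[\textup{(c)}] Each welfare rule satisfying IR, PE, and GSP is that of some $\varphi^\succ$.
\item[\textup{(d)}] Each rule satisfying IR, PE, GSP, NB, and CON has the welfare rule of some $\varphi^\succ$.
\end{enumerate}
If they hold, $\succ$ can be chosen self-first.
\end{theorem}

\begin{proof}
If (a) fails, then either two types are replicated and $n\geq5$, or the composition is $(m,1^k)$ with $m\geq3$ and $k\geq2$. In the first case, two owners of each of two types and any fifth agent have composition $(3,2)$ or $(2,2,1)$. In the second, there is a coalition with composition $(3,1,1)$. No population in (a) contains any of these coalitions, so (a) and (b) are equivalent. Clearly, (c) implies (d).

\smallskip\noindent\emph{(a) implies (c), with $\succ$ self-first.}
For $(n)$, there is only one type allocation. For $(1^n)$ and $(2,1^{n-2})$, take $\pi$ from Theorem~\ref{thm:one}. The only choice is that of a sole owner $p$ between the two owners of the replicated type $a$. By persistence, he selects $\pi_\emptyset(p,a)$ as long as that agent remains. This is fixed tie-breaking.

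With two types, IR and PE require the following. If $r$ owners of one type and $s$ owners of the other are active, then exactly $\min\{r,s\}$ active owners of each type trade, and nobody else does. If each type has at most two owners, this leaves a choice only when one active agent faces two active owners of the other type. There is at most one such profile for each agent. Let him rank himself first and the winner at this profile second. This settles $(2,2)$, and also $(2,1)$, using only IR and PE.

For $(n-1,1)$, let $p$ be the sole owner, let $A=\Nc\setminus\{p\}$, and let $p$ be active. Recursively, let $i_l$ be the agent who receives $p$ when the set of active agents in $A$ is $A\setminus\{i_1,\dots,i_{l-1}\}$. By (M), for any non-empty set of active agents in $A$, the winner is its member $i_l$ with the smallest index. Choose a self-first $\succ$ with $i_1\succ_p i_2\succ_p\cdots$.

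\smallskip\noindent\emph{(d) implies (a).}
By Theorem~\ref{thm:two}, it remains to refute (d) for $(m,1^k)$ with $m\geq3$ and $k\geq2$. Let $u,v,w$ be distinct owners of the replicated type $a$, and let $p,q$ be distinct sole owners. Choose self-first structures that satisfy \eqref{eq:switch} and begin as follows:
\[
\succ^0_p:\ p,u,v,w;\qquad \succ^1_p:\ p,u,w,v;\qquad \succ^0_q\;=\;\succ^1_q:\ q,u,w,v.
\]
For $s\in\{p,q\}$, let $R^s$ be a profile at which $s$ reports $[a]$, all owners of $a$ report $[s]$, and all other agents are inactive. Let $\widehat R^s$ arise from $R^s$ by making $u$ inactive. Under $\psi$, agent $u$ receives $s$ at $R^s$, agent $v$ receives $p$ at $\widehat R^p$, and agent $w$ receives $q$ at $\widehat R^q$.

Suppose that $\psi$ has the welfare rule of $\varphi^\succ$, where $\succ$ need not be self-first. The profiles $R^p$ and $R^q$ show that $u$ is the highest owner of $a$ in both $\succ_p$ and $\succ_q$. Let $y$ be the highest owner of $a$ in $\succ_u$. If $y\neq u$, then $s\to u\to y\to s$ is a cycle at $\widehat R^s$ for both values of $s$, which gives $v=y=w$. Hence, $y=u$. Thus, $u$ departs alone at $\widehat R^p$, and $v$ must be the second-highest owner of $a$ in $\succ_p$.

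Finally, let $p$ and $q$ report $[a]$, let $u$ report $[q]$, let the other owners of $a$ report $[p]$, and let all other agents be inactive. Under $\varphi^\succ$, agents $u$ and $q$ exchange, and then $v$ receives $p$. Under $\psi$, the problem is switched and $w$ receives $p$, a contradiction.
\end{proof}

\section{Robustness and conclusion}\label{sec:robust}

Ma (1994) assumes only \textsl{strategy-proofness}. Ehlers (2014) assumes only \textsl{weak Pareto efficiency} and obtains tie-breaking orders that work for all coalitions at once. Each of these variations shortens the list in Theorem~\ref{thm:fixed}.

\begin{proposition}[Other lists of properties]\label{prop:other}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Each welfare rule satisfying IR, PE, and SP is that of some $\varphi^\succ$ if and only if the composition is $(n)$, $(1^n)$, $(2,1)$, or $(2,2)$.
\item[\textup{(b)}] Each rule satisfying IR, PE, GSP, NB, and CON is welfare equivalent, on all coalitions, to some $\varphi^\succ$ if and only if the composition is $(n)$, $(1^n)$, or $(2,1^{n-2})$.
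\item[\textup{(c)}] Each rule satisfying IR, weak PE, SP, NB, and CON is welfare equivalent, on all coalitions, to some $\varphi^\succ$ if and only if the composition is $(n)$ or $(1^n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The case $(n)$ is trivial. For $(1^n)$, preferences are strict. TTC is then characterized by IR, PE, and SP (Ma, 1994), and by IR, weak PE, SP, and CON (Ehlers, 2014, Lemma~1).

\smallskip\noindent(a) The proof of Theorem~\ref{thm:fixed} covers $(2,1)$ and $(2,2)$. By that theorem, we need further counterexamples only for $(n-1,1)$ and $(2,1^{n-2})$ with $n\geq4$. It suffices to violate (M).

For $(n-1,1)$, IR implies SP: an inactive agent receives his best type, and an active agent who misreports receives his worst. Let $1,2,3$ own the replicated type, and let the sole owner $p$ be active. Choose outcomes satisfying IR and PE such that $1$ receives $p$ when the other active agents are $1,2,3$, and $2$ receives $p$ when they are $1,2$. This violates (M).

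For $(2,1^{n-2})$, let $1,2$ own type $a$ and let $p,q$ be distinct sole owners. Use a structure with $2\succ_p1$ if $q$ reports $[q]$, and a structure with $1\succ_p2$ otherwise. This rule satisfies IR and PE. It satisfies SP because only $q$ affects the choice of structure, and he always receives what the second structure would give him. Since there are at least three types, $q$ has another inactive report. Let $1,2$ report $[p]$, let $p$ report $[a]$, and let all others be inactive. By switching between two inactive reports, $q$ changes who receives $p$. This violates (M).

\smallskip\noindent(b) For $(2,1^{n-2})$, let $1,2$ own type $a$. Theorem~\ref{thm:fixed} gives a self-first structure for each coalition $N$. All that matters is how each sole owner $p\in N$ ranks $1$ and $2$ when both belong to $N$. This ranking is determined by who receives $p$ when $1,2$ report $[p]$, agent $p$ reports $[a]$, and all others are inactive. The inactive agents keep their houses. By CON, the winner is the same as in $\{1,2,p\}$, so one structure works for all coalitions.

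For $(2,2)$, Klaus (2026, Appendix~B) constructs a rule with the five properties that is not welfare equivalent to any $\varphi^\succ$. By Theorem~\ref{thm:fixed}, only $(n-1,1)$ with $n\geq4$ remains. Let $p$ be the sole owner, and choose a priority order on $N\setminus\{p\}$ for each coalition $N$. If $p$ and some other agent are present and active, give $h(p)$ to the first active agent in this order. Complete the matching to a single trading cycle on $N$ that depends only on $N$ and the winner. Otherwise, let $p$, if present, keep his house, and let the other agents form a single cycle that depends only on $N\setminus\{p\}$.

This rule satisfies IR and PE. A monotonic transformation keeps traders active and inactive agents inactive, so the rule is invariant. It satisfies CON because a group can leave only when the cycles are $\{p\}$ and $N\setminus\{p\}$, and the other cycle is then unchanged. Let $1$ be first in the order for $\Nc$, and let $2$ be first in the order for $\{1,2,p\}$. In these two coalitions, the problems at which everybody is active require $1\succ_p2$ and $2\succ_p1$, respectively.

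\smallskip\noindent(c) Suppose that $u\neq v$ own the same type and that $j$ owns another. Choose a self-first $\succ$ in which every agent other than $v$ ranks $u$ above $v$. Call $(N,R)$ \emph{blocked} if $u,v\in N$ and $u$ keeps his house at $\varphi^\succ(N,R)$. By \eqref{eq:leader}, this does not depend on $R_v$. At a blocked problem, make $v$ inactive and apply $\varphi^\succ$, so that $u$ and $v$ both keep their houses; then interchange these two houses. At every other problem, apply $\varphi^\succ$.

This rule satisfies IR. At a blocked problem, the initial pointers lead from $u$ to a cycle without $v$, whose members receive their best types. Hence, the rule satisfies weak PE. It is invariant: a monotonic transformation preserves the underlying TTC matching, computed with $v$ inactive if the problem is blocked, and therefore preserves whether the problem is blocked.

For CON, a reduced problem of an unblocked problem is unblocked. At a blocked problem, $u$ and $v$ form a cycle. If both leave, the reduced problem is unblocked and the report of $v$ plays no role in it. If both stay, it is blocked and the same interchange is made. In all cases, CON of $\varphi^\succ$ gives the claim.

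Finally, let $v$ report $[\tau_j]$, let $j$ report $[\tau_v]$, and let all other agents in $\Nc$ be inactive. Nobody trades. Thus, the rule violates PE and is not welfare equivalent to any TTC rule with fixed tie-breaking.
\end{proof}

\subsection*{Concluding remarks}

Identical houses admit two kinds of departure from fixed tie-breaking. With one replicated type, \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{group strategy-proofness} allow only one: who inherits a priority may depend on how its previous holder left. With two replicated types and at least five agents, they also allow an agent to lose a priority because of a trade between two others. Describing all admissible welfare rules for these larger populations remains open.

\section*{Appendix: Proofs of Lemmas~\ref{lem:mon} and~\ref{lem:ttc}}

\begin{proof}[Proof of Lemma~\ref{lem:mon}]
Let $W$ satisfy GSP. It suffices to consider a monotonic transformation $R'$ of $R$ at $t=W(R)$ that changes only the report of one agent $i$. Let $t'=W(R')$. If $t'_i\neq t_i$, then SP at $R'$ gives $t'_i\,P'_i\,t_i$. Hence, $t'_i\,P_i\,t_i$, contrary to SP at $R$. Thus, $t'_i=t_i$. If $t'_j\neq t_j$ for some $j$, then $\{i,j\}$ can manipulate at $R$ or at $R'$. Hence, $t'=t$.

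Conversely, let $W$ be monotonic. Suppose that a group $G$ changes $R$ to $R'$ and that each member weakly prefers $t'=W(R')$ to $t=W(R)$. Let $R''$ agree with $R$ outside $G$, and let each $i\in G$ rank $t'_i$ first and, if it is different, $t_i$ second. Then $R''$ is a monotonic transformation of $R$ at $t$ and of $R'$ at $t'$. Thus, $t=t'$, and nobody strictly gains.

It follows that an invariant rule satisfies GSP. If an agent receives the same house, of type $x$, under two reports, then both reports give the same matching as $[x]$. This is NB.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ttc}]
Two distinct cycles at a state of a run are disjoint. After one is executed, the best remaining type of each member of the other is unchanged, because the agent to whom he pointed remains. By persistence, he still points to that agent. Thus, the two cycles can be executed in either order and lead to the same state. Induction on the number of remaining agents shows that all continuations of a run give the same matching.

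IR holds because an agent's own type remains as long as he does. For PE, consider a type allocation that is weakly better for all agents. If it gives the members of the first $l$ cycles their original types, then it gives the members of the next cycle remaining types. These agents already receive their best remaining types, so their types are unchanged as well. By induction, nobody is strictly better off.

Finally, let $R'$ be a monotonic transformation of $R$ at the outcome. Every type that an agent ranks above his allotment at $R'$ is also ranked above it at $R$, and so it is gone when he departs. Hence, each run at $R$ is a run at $R'$, and the matching is unchanged. GSP follows from Lemma~\ref{lem:mon}.
\end{proof}

\end{document}
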